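\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}

\def\Var{{\rm Var}\,}
\def\E{{\rm E}\,}
\def\dist{\overset{\mathrm{iid}}{\sim}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Grubbs--Weaver Method for General Distributions\\
and the Rule of Eights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Grubbs--Weaver method estimates a standard deviation by a weighted sum of
the ranges of disjoint subsamples. Sills and Champ proved that a ``rule of
fours'' gives the best subsample sizes for an exponential population. We show
that every population with finite variance and finite Fisher information for
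scale obeys a ``rule of $m$'s,'' and that the values of $m$ which occur are
exactly $3,4,5,\dots$. We find the optimal partition of every sample size for
the normal, Rayleigh and $\chi^2_1$ distributions. This proves the ``rule of
eights'' conjectured by Grubbs and Weaver (1947), confirms the size eight
proposed for the Rayleigh distribution, and shows that the best size for
$\chi^2_1$ is four rather than the proposed three. We also prove that the
exponential rule of fours remains optimal when quasi-ranges are allowed.
\end{abstract}

\section{Introduction}

Let
\[ X_1,X_2,\dots,X_n \dist f(x), \]
where the density $f$ is known up to location and scale and has standard
deviation $\sigma<\infty$. Write $F$ for the distribution function and
$S=1-F$. The order statistics are $X_{1:n}\leq\dots\leq X_{n:n}$, and we put
\[ L_n=X_{1:n},\qquad M_n=X_{n:n},\qquad R_n=M_n-L_n. \]

A partition $\lambda=(n_1,\dots,n_\ell)$ of $n$ is \emph{admissible} if all its
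parts are at least $2$. We also write
$\lambda=\langle 2^{f_2}3^{f_3}\cdots\rangle$, where $f_j$ counts the parts
equal to $j$. Given such a partition, cut the sample into consecutive
subsamples of sizes $n_1,\dots,n_\ell$, let $R_{n_i}$ be the range of the $i$th
one, and form
\begin{equation}\label{est}
 \hat\sigma_\lambda=\sum_{i=1}^{\ell}a_iR_{n_i},
\end{equation}
with the weights that minimize the variance subject to unbiasedness. An
admissible partition of $n$ is \emph{optimal} if it minimizes
$\Var\hat\sigma_\lambda$.

\citet{GW} introduced this estimator for the normal distribution. Their
computations for $n\leq100$ led to the ``rule of eights'': apart from a few
small $n$, the parts should be $8$'s, adjusted by $7$'s or $9$'s.
\citet{SC} record the validity of this rule for all $n$ as a conjecture. They
recast the problem as a knapsack problem and solve it for the exponential
distribution, obtaining a ``rule of fours.'' On the basis of preliminary
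calculations they propose the sizes $8$ for the Rayleigh distribution and $3$
for the $\chi^2$ distribution, and they ask what happens when quasi-ranges
(see \citealp{H59}) replace ranges. We know of no later progress on these
questions.

Here we show that the theorem of Sills and Champ is one case of a theorem on
all regular distributions, and we take up each of the questions just listed.

\section{Precise Statement of the Results}

Call $f$ \emph{regular} if it has finite variance, $xf(x)$ is locally
absolutely continuous on $\mathbb R$, and the score
\[ \psi(x)=\frac{(xf(x))'}{f(x)} \]
satisfies $\E\psi(X_1)^2<\infty$. This is the usual condition of finite Fisher
information for scale; see \citet{RR}. Ranges are translation invariant, so the
origin may be chosen freely. All normal, gamma, Weibull, lognormal, logistic
and Laplace densities are regular.

We say that $f$ obeys a \emph{rule of $m$'s} if there is a constant $N$ such
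that every $n\geq2$ has an optimal partition in which no part exceeds $N$ and
at most $m-1$ parts differ from $m$.

\begin{theorem}[The ``Rule of $m$'s'']\label{general}
Every regular density obeys a rule of $m$'s for some $m\geq3$, and none obeys
a rule of twos. Conversely, for each $m\geq3$ there is a regular density which
obeys the rule of $m$'s and no other.
\end{theorem}

Regularity cannot simply be dropped; see Remark~\ref{unif}. For four classical
distributions we determine the answer for every $n$.

\begin{theorem}[The Rules of Fours and Eights]\label{exact}
In each of the following cases, every $n\geq2$ has a unique optimal partition.
\begin{enumerate}
\item[\rm(i)] For the exponential distribution, with $n=4q+r$ and $0\leq r<4$,
it is
 \begin{itemize}
 \item $\langle4^{q-r}5^r\rangle$, if $r\leq2$ and $q\geq r$;
 \item $\langle3^14^q\rangle$, if $r=3$;
 \item $(2)$ if $n=2$, and $(3,3)$ if $n=6$.
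 \end{itemize}
The resulting estimator is still the unique best one if each subsample, of
size $j$ say, may contribute any one quasi-range $X_{j-s:j}-X_{s+1:j}$,
$0\leq s\leq j/2-1$, to~\eqref{est}.
\item[\rm(ii)] For the normal and for the Rayleigh distribution, with $n=8q+r$
and $0\leq r<8$, it is
 \begin{itemize}
 \item $\langle8^{q-r}9^r\rangle$, if $r\leq2$ and $q\geq r$;
 \item $\langle7^{8-r}8^{q+r-7}\rangle$, if $r\geq3$ and $q\geq7-r$;
 \item $(n)$, if $n\leq11$;
 \item $(6,6)$, $(7,6)$, $(10,9)$, $(7,7,6)$, $(9,9,9)$, if
 $n=12,13,19,20,27$ respectively.
 \end{itemize}
\item[\rm(iii)] For the $\chi^2_1$ distribution, with $n=4q+r$ and
$0\leq r<4$, it is
 \begin{itemize}
 \item $\langle4^q\rangle$, if $r=0$;
 \item $\langle3^{4-r}4^{q+r-3}\rangle$, if $r\geq1$ and $q\geq3-r$;
 \item $(n)$, if $n=2$ or $5$.
 \end{itemize}
\end{enumerate}
\end{theorem}

The list in (i) is the theorem of \citet{SC}; what is new in that part is the
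assertion about quasi-ranges. The lists are stable under perturbation,
simultaneously for all $n$.

\begin{corollary}\label{stable}
Let $F$ be one of the four distributions in Theorem~\ref{exact}. Suppose that
$F_k$ has a regular density with score $\psi_k$, that $F_k\to F$ weakly with
convergence of second moments, and that $\sup_k\int\psi_k^4\,dF_k<\infty$. Then
for all large $k$, the distributions $F_k$ and $F$ have the same optimal
partition of every $n$. In particular, the list in {\rm(i)} holds for gamma and
Weibull distributions with shape near $1$, and the list in {\rm(ii)} holds for
$\chi^2_d$ for all large $d$.
\end{corollary}

\begin{example}
For $n=22$ the three lists give $(5,5,4,4,4)$, $(8,7,7)$ and $(4,4,4,4,3,3)$.
For a normal sample of size $101$, the first size beyond the computations of
Grubbs and Weaver, the optimal partition is $\langle7^38^{10}\rangle$, and
$\Var\hat\sigma\approx\sigma^2/152.215$.
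\end{example}

\begin{remark}
The normal case uses the means and variances of $R_2,\dots,R_{20}$ published by
\citet{H60}, which are accurate to eight or more significant figures. They are
reproduced, rounded, in Table~\ref{tab}. Every other numerical input is the
value of an elementary expression given below.
\end{remark}

\section{Proof of Theorem~\ref{general}}

\subsection{Reformulation as a knapsack problem}

Following \citet{SC}, put
\[ C_j=\frac{(\E R_j)^2}{\Var R_j}\qquad(j\geq2). \]
The ranges in~\eqref{est} are independent. By the Cauchy--Schwarz inequality,
the best unbiased weights are proportional to $\E R_{n_i}/\Var R_{n_i}$, and
\begin{equation}\label{var}
 \Var\hat\sigma_\lambda=\frac{\sigma^2}{C_{n_1}+\dots+C_{n_\ell}}.
\end{equation}
Call the denominator the \emph{value} of $\lambda$. The optimal partitions are
those of greatest value.

\begin{remark}\label{unif}
For the uniform distribution on $(0,1)$, $R_j$ is Beta$(j-1,2)$, so
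$C_j=(j-1)(j+2)/2$. Thus $C_j/j$ increases, and the optimal partition is always
$(n)$.
\end{remark}

\subsection{The key lemma}

The following is a Cram\'er--Rao inequality which exploits the fact that $R_n$
depends only on the two extremes. (For other work on the information in
extremes, see \citealp{OM}.)

\begin{lemma}\label{key}
If $f$ is regular, $n\geq5$ and $A>0$, then
\[ \sqrt{C_n}\leq10A+\Big(n\int_{|\psi|>A}\psi^2\,dF\Big)^{1/2}. \]
Hence $C_n/n\to0$. If $\int\psi^4dF\leq B$, then
$C_n\leq(10+\sqrt B)^2\sqrt n$.
\end{lemma}

\begin{proof}
Let $u$ be Lipschitz. Both $u(x)xf(x)$ and its derivative are integrable, so
the derivative has integral zero. That is,
\begin{equation}\label{parts}
 \E[u(X_1)\psi(X_1)]=-\E[X_1u'(X_1)].
\end{equation}
In particular $\E\psi(X_1)=0$. Apply~\eqref{parts} to $R_n$ in each variable.
Since $\sum_iX_i\,\partial R_n/\partial X_i=R_n$ almost surely,
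\begin{equation}\label{cov}
 \E R_n=-\operatorname{Cov}\Big(R_n,\sum_{i=1}^n\psi(X_i)\Big).
\end{equation}

Write $\psi=\alpha+\gamma$, where $\alpha$ and $\gamma$ are
$\psi1_{\{|\psi|\leq A\}}$ and $\psi1_{\{|\psi|>A\}}$ minus their means. Then
$|\alpha|\leq2A$, and $\sum\gamma(X_i)$ has variance at most
$n\int_{|\psi|>A}\psi^2dF$. In~\eqref{cov} we may replace $\sum\alpha(X_i)$ by
its conditional expectation given $L_n$ and $M_n$, which is
\[ T=\alpha(L_n)+\alpha(M_n)+\frac{n-2}{D}\int_{L_n}^{M_n}\alpha\,dF,
 \qquad D=F(M_n)-F(L_n). \]
Because $\int\alpha\,dF=0$, the integral is at most $2A(1-D)$ in absolute
value. The variable $D$ is Beta$(n-1,2)$, so
$\E[(1-D)^2/D^2]=6/((n-2)(n-3))$. Therefore
\[ (\E T^2)^{1/2}\leq2A\Big(2+\sqrt{6(n-2)/(n-3)}\Big)\leq10A. \]
The Cauchy--Schwarz inequality in~\eqref{cov} gives the first assertion. For
the second, let $n\to\infty$ and then $A\to\infty$. For the third, take
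$A=n^{1/4}$.
\end{proof}

\subsection{Existence of a rule}

By Lemma~\ref{key}, $C_j/j$ attains its maximum $\rho>0$ at some $j=m$. Every
$j\geq m+2$ can be split into $m$'s and one part in $\{2,\dots,m+1\}$. This
splitting has value at least $\rho(j-m-1)$, which exceeds $C_j$ for all $j$
greater than some $N$. So no optimal partition has a part greater than $N$.

The next step is the standard periodicity argument for knapsack problems (cf.\
\citealp{GG}). Take an optimal partition with as many $m$'s as possible. If it
had $m$ parts different from $m$, the pigeonhole principle would give a
nonempty collection of them whose sum is divisible by $m$. Replacing these by
$m$'s would not lower the value, contrary to our choice. Thus $f$ obeys the
rule of $m$'s.

If $f$ obeys a rule of $k$'s, then the optimal value divided by $n$ tends to
$C_k/k$, so $k$ must maximize $C_j/j$. To exclude $k=2$ we use the variance
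decomposition of \citet{Ho}. Put $\zeta_2=\Var R_2$ and
$\zeta_1=\Var\E(R_2\mid X_1)$. From $R_3=\frac12\sum_{i<j\leq3}|X_i-X_j|$ we get
\[ \frac{C_3}3=\frac{(\E R_2)^2}{\zeta_2+2\zeta_1},\qquad
   \frac{C_2}2=\frac{(\E R_2)^2}{2\zeta_2}. \]
Now $\zeta_2-2\zeta_1$ is the variance of
$R_2-\E(R_2\mid X_1)-\E(R_2\mid X_2)$. If it were zero, then
\[ |X_1-X_2|+|X_3-X_4|-|X_1-X_4|-|X_3-X_2| \]
would vanish almost surely. But this quantity is negative when
$\max(X_1,X_2)<\min(X_3,X_4)$, which has probability $1/6$. Hence
$C_3/3>C_2/2$.

\subsection{Every size from three on occurs}

Fix $m\geq3$. It suffices to find a regular density for which $m$ is the unique
minimizer of $n/C_n$. For $n\geq2$ let
\[ p_n=\frac n{2^{n-1}-1}=\sum_{k\geq1}n2^{-k(n-1)},\qquad b_n=(n+p_n)^2. \]
The second difference of $nx^{n-1}$ in $n$ is $x^{n-1}(1-x)(n-(n+2)x)$. So the
decreasing sequence $p_n$ is strictly convex, and so is $b_n$. Since $b_2=b_3$,
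the sequence $b_n$ increases strictly for $n\geq3$. It follows that
\[ t_n=\frac{p_n-p_{n+1}}{b_{n+1}-b_n}\quad(n\geq3),\qquad t_2=\infty, \]
is positive and strictly decreasing. Choose $c$ with $t_m<c<t_{m-1}$. Then $m$
is the unique minimizer of $p_n+cb_n$.

Let $R_n^\varepsilon$ be the range of a sample from
$G_\varepsilon=\frac12\mathcal N(0,\varepsilon^2)+\frac12\mathcal N(1,\varepsilon^2)$,
where $\varepsilon\leq\frac12$, and put
\[ Q_\varepsilon(n)=\frac{n(\Var R^\varepsilon_n+cn)}{(\E R_n^\varepsilon)^2}. \]
As $\varepsilon\to0$, $R_n^\varepsilon$ tends in mean square to a Bernoulli
variable with mean $1-2^{1-n}$, so $Q_\varepsilon(n)\to p_n+cb_n$. The
inequality $R_n^2\leq2\sum(X_i-\frac12)^2$ gives
$(\E R_n^\varepsilon)^2\leq n$, and hence $Q_\varepsilon(n)\geq cn$. Only
finitely many $n$ can therefore compete with $m$, and we may fix $\varepsilon$
so that $m$ is the unique minimizer of $Q_\varepsilon$.

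Finally consider the mixture $(1-\eta)G_\varepsilon+\eta\,\mathcal N(0,c/\eta)$
as $\eta\to0$. For fixed $n$, exactly one observation comes from the last
component with probability $n\eta+O(\eta^2)$, and more than one with
probability $O(\eta^2)$. Thus $\E R_n\to\E R_n^\varepsilon$ and
$\E R_n^2\to\E(R_n^\varepsilon)^2+cn$, so that $n/C_n\to Q_\varepsilon(n)$.

The score of a mixture is the conditional expectation, given the observation,
of the score of the component from which it came. The score of the last
component is distributed as $1-\chi_1^2$ for every $\eta$. So the fourth moment
of the score of the mixture is bounded in $\eta$, and Lemma~\ref{key} gives
$n/C_n\to\infty$ uniformly in $\eta$. For small $\eta$, then, $m$ is the unique
minimizer of $n/C_n$. \qed

\section{Proof of Theorem~\ref{exact}}

Throughout, $H_n=\sum_{i\leq n}1/i$ and $H_{n,2}=\sum_{i\leq n}1/i^2$. We use
the representation of \citet{Re}: standard exponential order statistics are
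jointly distributed as $X_{i:n}=\sum_{k=n-i+1}^nE_k/k$, with $E_k$ independent
and standard exponential.

\subsection{Solving the knapsack problem by concavity}

Call a partition \emph{balanced} if its parts differ by at most $1$. Such a
partition is determined by $n$ and its length. Given $m$, put
$\delta_j=jC_m/m-C_j$. Maximizing the value is the same as minimizing the
\emph{loss} $\sum_i\delta_{n_i}$.

\begin{lemma}\label{knap}
Let $3\leq m<N$ and $\tau>0$. Suppose that
\begin{enumerate}
\item[\rm(a)] $C_2,\dots,C_N$ is strictly concave, and $\delta_j>0$ for
$2\leq j\leq N$, $j\neq m$;
\item[\rm(b)] every $j>N$ is a sum of parts $i\leq N$ with $C_i>\tau i$;
\item[\rm(c)] $C_j<\tau j$ for every $j>N$.
\end{enumerate}
Write $n=mq+r$ with $0\leq r<m$. Then an optimal partition of $n$ is balanced,
has no part above $N$, and has length $q$ or $q+1$. It equals
\begin{align*}
 &\langle m^{q-r}(m+1)^r\rangle
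  &&\text{if $q\geq r$ and $r\delta_{m+1}<(m-r)\delta_{m-1}$},\\
 &\langle(m-1)^{m-r}m^{q+1+r-m}\rangle
  &&\text{if $q+1\geq m-r$ and $r\delta_{m+1}>(m-r)\delta_{m-1}$}.
\end{align*}
\end{lemma}

\begin{proof}
By (b) and (c), a part above $N$ can be split so as to raise the value. By (a),
two parts differing by more than $1$ can be moved together so as to raise the
value. So an optimal partition is balanced, with parts at most $N$.

Let $C(x)$ be the piecewise linear interpolant of $C_j$ on $[2,N]$. The
balanced partition of length $\ell$ has value $nC(x)/x$, where $x=n/\ell$. By
(a), $C(x)/x<C_m/m$ for $x\neq m$. For such $x$ and $y=tx+(1-t)m$ with
$0\leq t<1$, concavity gives
\[ C(y)\geq tC(x)+(1-t)C_m>yC(x)/x. \]
So length $q$ beats every smaller length, and $q+1$ beats every larger one.

The balanced partition of length $q$ has parts at least $m$, and convexity
gives $\delta_j\geq(j-m)\delta_{m+1}$ for $m\leq j\leq N$. Its loss is thus at
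least $r\delta_{m+1}$, with equality if $q\geq r$. In the same way, the loss
for length $q+1$ is at least $(m-r)\delta_{m-1}$, with equality if
$q+1\geq m-r$. The last assertion follows.
\end{proof}

The main work is to verify (c), for which Lemma~\ref{key} is too crude. Put
\[ \mu_n=\E M_n,\quad\nu_n=\E L_n,\quad v_n=\Var M_n,\quad w_n=\Var L_n. \]
\citet{SM} proved that, for $i<j$, the correlation of $X_{i:n}$ and $X_{j:n}$
is at most $\{i(n+1-j)/(j(n+1-i))\}^{1/2}$ whenever it is defined; see also
\citet{PX}. For the two extremes this bound is $1/n$, so
\begin{equation}\label{corr}
 \Var R_n\geq v_n+w_n-\frac2n\sqrt{v_nw_n}\geq\Big(1-\frac1{n^2}\Big)v_n.
\end{equation}
Also, from $\mu_n-\mu_{n-1}=\int F^{n-1}S\,dx$ and
$\nu_{n-1}-\nu_n=\int FS^{n-1}dx$, the densities considered below satisfy
\begin{equation}\label{gap}
 n(\mu_n-\mu_{n-1})=\E\frac{S(M_n)}{f(M_n)},\qquad
 n(\nu_{n-1}-\nu_n)=\E\frac{F(L_n)}{f(L_n)}.
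\end{equation}

\subsection{The exponential distribution}

Here $C_j=H_{j-1}^2/H_{j-1,2}$, so $C_2,\dots,C_6$ are
$1,\frac95,\frac{121}{49},\frac{125}{41},\frac{18769}{5269}$. For $j\geq6$ we
have $H_{j-1}\geq137/60$, whence
\[ C_{j+1}/C_j<\big(1+1/(jH_{j-1})\big)^2<1+1/j. \]
Lemma~\ref{knap} therefore applies with $m=4$, $N=5$ and $\tau=0.595$. As
$\delta_5<\delta_3<3\delta_5$, we recover the list in (i).

Now consider a quasi-range $W$ of order $s\geq1$ in a subsample of size $j$.
It is distributed as $\sum_{k=s+1}^{j-s-1}E_k/k$. Put $x=s+\frac12$, $y=j-x$
and $t=\log(y/x)>0$. By convexity of $1/k$ we have $\E W\leq t$. Since
$k^{-2}\geq\frac{15}{16}(k^2-\frac14)^{-1}$ for $k\geq2$, telescoping gives
\[ \Var W\geq\frac{15}{16}\Big(\frac1x-\frac1y\Big)=\frac{15\sinh t}{8j}. \]
From $t^3\geq12t-16$ we obtain
\[ \frac{\sinh t}{t^2}\geq\frac1t+\frac t6+\frac{t^3}{120}
 \geq\frac1t+\frac{4t}{15}-\frac2{15}
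 \geq\frac4{\sqrt{15}}-\frac2{15}>\frac89. \]
Thus the contribution $(\E W)^2/\Var W$ of this subsample to the denominator
of~\eqref{var} is less than $3j/5$. But $j\geq4$ can be split into parts
$i\in\{3,4,5\}$, each of which has $C_i\geq3i/5$. Using their ranges in place of
$W$ strictly lowers the variance. This proves (i).

\subsection{The normal distribution}

Let $f=\phi$ and $F=\Phi$ be standard normal. Table~\ref{tab} verifies (a) with
$m=8$ and $N=11$. It also verifies (b) with $\tau=1.488$, because every
$j\geq12$ is a sum of integers from $\{6,\dots,10\}$. Finally, it verifies (c)
for $j\leq20$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|r|ccr|ccr|}
\hline
&\multicolumn{3}{c|}{normal}&\multicolumn{3}{c|}{Rayleigh}\\
$j$&$\E R_j$&$\Var R_j$&$C_j$&$\E R_j$&$\Var R_j$&$C_j$\\
\hline
2&1.128379&0.726760&1.7519&0.519140&0.159698&1.6876\\
3&1.692569&0.789198&3.6300&0.778710&0.172708&3.5111\\
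4&2.058751&0.774062&5.4756&0.945392&0.168163&5.3149\\
5&2.325929&0.746638&7.2457&1.065630&0.161053&7.0509\\
6&2.534413&0.719171&8.9315&1.158466&0.154153&8.7059\\
7&2.704357&0.694231&10.5347&1.233419&0.147998&10.2794\\
8&2.847201&0.672124&12.0611&1.295879&0.142615&11.7751\\
9&2.970026&0.652596&13.5169&1.349170&0.137913&13.1986\\
10&3.077505&0.635290&14.9082&1.395474&0.133786&14.5557\\
11&3.172873&0.619864&16.2408&1.436296&0.130140&15.8518\\
12&3.258455&0.606029&17.5199&1.472714&0.126895&17.0920\\
13&3.335980&0.593541&18.7498&&&\\
14&3.406763&0.582204&19.9346&&&\\
15&3.471827&0.571856&21.0780&&&\\
16&3.531983&0.562362&22.1830&&&\\
17&3.587884&0.553613&23.2525&&&\\
18&3.640064&0.545516&24.2890&&&\\
19&3.688963&0.537995&25.2947&&&\\
20&3.734950&0.530984&26.2717&&&\\
\hline
\end{tabular}
\caption{Moments of the range, from \citet{H60} and from~\eqref{ray}.}
\label{tab}
\end{table}

Let $n\geq21$. Mills' ratio $S/f$ is decreasing, so by~\eqref{gap} the sequence
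$n(\mu_n-\mu_{n-1})$ decreases. Since $\E R_n=2\mu_n$, the table gives
$\mu_{20}<1.8675$ and $20(\mu_{20}-\mu_{19})<0.46$. Hence
\begin{equation}\label{mu}
 \mu_n\leq1.8675+0.46\log\frac n{20}\leq1.8675\Big(\frac n{20}\Big)^{1/4},
 \qquad\mu_n^2<0.78\sqrt n.
\end{equation}

Next we bound $v_n$ from below. Put $g=\phi/\Phi$, so that $g'=-xg-g^2$. The
logarithmic derivative of the density of $M=M_n$ is $\xi(x)=-x+(n-1)g(x)$.
Integration by parts gives $\E\xi(M)=0$ and $\E[M\xi(M)]=-1$, so
$(n-1)\E[Mg(M)]=\E M^2-1$. It also gives
\[ \E[Mg(M)]=n\int x\phi^2\Phi^{n-2}dx
 =\frac{n(n-2)}2\int\phi^3\Phi^{n-3}dx=\frac{n-2}2\,\E g(M)^2. \]
Consequently
\[ \E\xi(M)^2=-\E\xi'(M)=1+(n-1)\E[Mg(M)+g(M)^2]=\frac{n\E M^2-2}{n-2}. \]
The Cauchy--Schwarz inequality $1\leq v_n\E\xi(M)^2$ now reads
\begin{equation}\label{crn}
 n-2\leq v_n(n\mu_n^2+nv_n-2).
\end{equation}

Suppose that $C_n\geq1.488n$. As $w_n=v_n$, \eqref{corr} and~\eqref{mu} give
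\[ v_n\leq\frac{2\mu_n^2}{1.488(n-1)}<\frac{1.049\sqrt n}{n-1}. \]
Insert this and~\eqref{mu} in the two positive factors in~\eqref{crn}, and use
$n/(n-1)\leq1.05$. The result is
\[ n-2<\frac{0.82n^2}{n-1}+\frac{1.101n^2}{(n-1)^2}-\frac2{\sqrt n}
 <0.82n+2.1-\frac2{\sqrt n}. \]
So $0.18n+2/\sqrt n<4.1$. This is false, since the left side exceeds $4.2$ at
$n=21$ and increases thereafter. Thus (c) holds. We read off the partitions in
Section~\ref{eights}.

\subsection{The Rayleigh distribution}

Let $S(x)=e^{-x^2}$ for $x>0$. Expand the integrands of
\begin{align*}
 \E R_n&=\int(1-F^n-S^n)\,dx,\\
 \E R_n^2&=2\iint_{x<y}\big[1-F(y)^n-S(x)^n+(S(x)-S(y))^n\big]\,dx\,dy
\end{align*}
in powers of $S$. Since
$2\iint_{0<x<y}e^{-ax^2-by^2}dx\,dy=\arctan(\sqrt{a/b})/\sqrt{ab}$, we find
\begin{equation}\label{ray}
\begin{split}
 \E R_n&=\frac{\sqrt\pi}2\bigg[\sum_{k=1}^n\binom nk\frac{(-1)^{k-1}}{\sqrt k}
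   -\frac1{\sqrt n}\bigg],\\
 \E R_n^2&=\sum_{k=1}^{n-1}(-1)^{k-1}\binom nk
   \bigg[\frac1k-\frac{\arccos\sqrt{k/n}}{\sqrt{k(n-k)}}\bigg].
\end{split}
\end{equation}
The resulting entries of Table~\ref{tab} verify (a) and (b) with $m=8$, $N=11$
and $\tau=1.45$, again using the parts $6,\dots,10$. They also verify (c) for
$j=12$.

Let $n\geq13$. The variable $Y=M_n^2$ is the maximum of $n$ standard
exponentials, so $\mu_n^2+v_n=H_n$. The score of its density is
$\xi(y)=1-y+(n-1)y/(e^y-1)$. Integrating by parts as in~\eqref{parts}, we get
$\E\xi(Y)=0$, $\E[\sqrt Y\xi(Y)]=-\mu_n/2$, and
\begin{align*}
 I_n:=\E\xi(Y)^2=-\E[Y\xi'(Y)]
 &=1+n(n-1)\int_0^\infty y^2e^{-2y}(1-e^{-y})^{n-3}dy\\
 &=1+\frac n{n-2}\big[(H_{n-1}-1)^2+H_{n-1,2}-1\big].
\end{align*}
The last step holds because $(n-1)(n-2)e^{-2y}(1-e^{-y})^{n-3}$ is the density
of the second largest of $n-1$ exponentials. By Cauchy--Schwarz,
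$\mu_n^2\leq4I_nv_n$, and so
\[ v_n\geq u_n:=\frac{H_n}{1+4I_n}. \]

We also have $\nu_n=\sqrt{\pi/(4n)}$ and $w_n=(1-\pi/4)/n$. The middle member
of~\eqref{corr} increases with $v_n$ when $v_n\geq w_n/n^2$. For
$13\leq n\leq31$ we have $u_n>0.08>w_n$, and therefore
\[ \frac{C_n}n\leq
 \frac{(\sqrt{H_n-u_n}-\nu_n)^2}{nu_n+nw_n-2\sqrt{u_nw_n}}. \]
For $n=13,\dots,31$ the right side equals, to within $0.001$,
\begin{gather*}
 1.440,\ 1.423,\ 1.405,\ 1.387,\ 1.370,\ 1.352,\ 1.335,\ 1.318,\ 1.302,\ 1.286,\\
 1.270,\ 1.254,\ 1.239,\ 1.225,\ 1.210,\ 1.197,\ 1.183,\ 1.170,\ 1.157.
\end{gather*}
For $n\geq32$, the last member of~\eqref{corr} and the bound $H_{n-1,2}<1.645$
give
\[ \frac{C_n}n\leq\frac{4I_n}{n(1-n^{-2})}
 \leq\frac{4096}{1023}\bigg[\frac1n+\frac{(H_{n-1}-1)^2+0.645}{n-2}\bigg]. \]
The bracket is less than $0.359$ at $n=32$. It decreases thereafter, because
$(H_n-1)^2/(H_{n-1}-1)^2<(1+\frac1{3n})^2<\frac{n-1}{n-2}$. Hence
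$C_n/n<1.44$, and (c) holds.

\subsection{The rule of eights}\label{eights}

Lemma~\ref{knap} now applies to both distributions in (ii), with these losses:
\begin{center}
\begin{tabular}{|l|cccccc|}
\hline
&$\delta_5$&$\delta_6$&$\delta_7$&$\delta_9$&$\delta_{10}$&$\delta_{11}$\\
\hline
normal&0.2924&0.1144&0.0187&0.0519&0.1682&0.3432\\
Rayleigh&0.3086&0.1254&0.0239&0.0484&0.1632&0.3390\\
\hline
\end{tabular}
\end{center}
In both rows $2\delta_9<6\delta_7$ and $3\delta_9>5\delta_7$, which gives the
first two items of (ii). The sample sizes left over are $n\leq6$ and
$n=10,11,12,13,19,20,27$. For $n\leq6$ the length must be $1$. For $n=12,13$ it
must be $2$, as $N=11$. For $n=10,11,19,20,27$ the choice between lengths $q$
and $q+1$ is settled by the respective inequalities
\begin{gather*}
 \delta_{10}<2\delta_5,\qquad\delta_{11}<\delta_5+\delta_6,\qquad
 \delta_9+\delta_{10}<2\delta_6+\delta_7,\\
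 \delta_6+2\delta_7<2\delta_{10},\qquad3\delta_9<\delta_6+3\delta_7.
\end{gather*}
This proves (ii).

\subsection{The chi-square distribution with one degree of freedom}

We first compute $C_2,\dots,C_5$ exactly by integration by parts, a classical
method for half-normal order statistics (cf.\ \citealp{Go}). Put $\beta=2/\pi$.
The variable $\sqrt{X_1}$ has density $h(z)=\sqrt\beta\,e^{-z^2/2}$ on $z>0$;
let $G(z)=\int_z^\infty h$. We use the identities
\begin{gather*}
 (z^2-1)h=-(zh)',\qquad(z^4-3)h=-((z^3+3z)h)',\\
 zh^k=-(h^k)'/k,\qquad(z^3+3z)h^2=-\tfrac12((z^2+4)h^2)'.
\end{gather*}
Let $\omega_n=\E L_n^2$. Since $\sqrt{L_n}$ has density $nhG^{n-1}$, two
integrations by parts give
\[ \nu_n=1-\binom n2\beta+3\binom n3K_{n-3},\qquad
   \omega_n=3-4\binom n2\beta+3\binom n3J_{n-3}, \]
where $K_i=\int_0^\infty h^3G^i$ and $J_i=\int_0^\infty(z^2+4)h^3G^i$, and the
last terms are absent for $n<3$.

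For independent standard normal $Z,Z_1,Z_2$, the number $\sqrt3K_i/\beta$ is
the probability that $|Z_1|,\dots,|Z_i|$ all exceed $|Z|/\sqrt3$. The event
$|Z_1|<|Z|/\sqrt3$ has probability $1/3$. The probability that this holds for
both $Z_1$ and $Z_2$ is
$\E[\operatorname{sgn}(Z_1+Z/\sqrt3)\operatorname{sgn}(Z_2+Z/\sqrt3)]
=\beta\arcsin\frac14$, by Sheppard's formula. Hence
\[ K_0=\frac\beta{\sqrt3},\qquad K_1=\frac23K_0,\qquad
   K_2=\Big(\frac13+\beta\arcsin\frac14\Big)K_0. \]
Further integration by parts, with $\int_0^\infty h^5=\beta^2/\sqrt5$, yields
\[ J_0=\frac{13}3K_0,\qquad J_1=\frac{13}3K_1-\frac{\beta^2}{12},\qquad
   J_2=\frac{13}3K_2-\frac{\beta^2}6\Big(1-\frac1{\sqrt5}\Big). \]

Next let $\kappa_n=\E[(L_n-1)(M_n-1)]$, and write $\Delta=G(x)-G(y)$. Then
\[ \kappa_n=n(n-1)\iint_{0<x<y}(x^2-1)(y^2-1)h(x)h(y)\Delta^{n-2}\,dx\,dy. \]
By independence $\kappa_2=0$. Integrating by parts in $y$ and then in $x$ gives
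$\kappa_3=-6\int_0^\infty z^2h^3=-2K_0$ and, for $n\geq4$,
\[ \kappa_n=-24\binom n4\iint_{0<x<y}xy\,h(x)^2h(y)^2\Delta^{n-4}\,dx\,dy. \]
Thus $\kappa_4=-3\beta^2$ and
$\kappa_5=-30\int_0^\infty(\beta-h^2)h^3=-30\beta^2(3^{-1/2}-5^{-1/2})$.
The moments of the maximum follow by inclusion--exclusion:
\begin{equation}\label{ie}
 \E M_n^k=\sum_{j=1}^n(-1)^{j-1}\binom nj\E L_j^k.
\end{equation}
These formulas give the following values.
\begin{center}\small
\begin{tabular}{|c|ccr|ccc|}
\hline
$n$&$\nu_n$&$\omega_n$&$\kappa_n$&$\E R_n$&$\Var R_n$&$C_n$\\
\hline
2&0.363380&0.453521&$0$&1.273240&2.378861&0.68148\\
3&0.192798&0.138746&$-0.735105$&1.909859&3.148666&1.15845\\
4&0.120702&0.057664&$-1.215854$&2.349508&3.563555&1.54907\\
5&0.083077&0.028555&$-1.582272$&2.690672&3.832222&1.88917\\
\hline
\end{tabular}
\end{center}
In particular $C_3/3\approx0.38615$ is less than $C_4/4\approx0.38727$.
Conditions (a) and (b) hold with $m=4$, $N=5$ and $\tau=0.386$, since every
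$j\geq6$ is a sum of $3$'s and $4$'s.

We turn to (c). As $\nu_n=\int_0^\infty S^n\,dx$, the inequality
$S^2(S^2-S+\frac15)^2\geq0$ gives
\[ \nu_6\geq2\nu_5-\tfrac75\nu_4+\tfrac25\nu_3-\tfrac1{25}\nu_2>0.0597. \]
By~\eqref{ie}, with constants rounded to five decimals,
\[ \mu_6=3.09320-\nu_6,\qquad\E M_6^2=13.27848-\omega_6,\qquad
   \E R_7=3.63701-7\nu_6. \]
We have $\omega_6\leq\omega_5$. Also $\E R_8\leq2\E R_7-\E R_6$, because
$1-F^n-S^n$ is concave in $n$. Therefore
\begin{equation}\label{six}
 v_6>4.04,\qquad\E R_6<2.974,\qquad\E R_7<3.220,\qquad\E R_8<3.465.
\end{equation}

The ratio $S(x)/f(x)=\int_0^\infty(1+t/x)^{-1/2}e^{-t/2}dt$ is increasing and
less than $2$. So the function $P(y)=S^{-1}(e^{-y})$, whose derivative is
$(S/f)(P(y))$, is increasing and convex. If $Y$ is the maximum of $n$
exponentials, then $M_n$ and $M_{n+1}$ are distributed as $P(Y)$ and
$P(Y+E_{n+1}/(n+1))$. For $c\geq0$ we have
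$|P(y+c)-P(y'+c)|\geq|P(y)-P(y')|$, so $\Var P(Y+c)\geq\Var P(Y)$.
Conditioning on $E_{n+1}$ shows that $v_{n+1}\geq v_n$. Thus $v_n>4.04$ for all
$n\geq6$. Since $0.386\cdot4.04>1.559$, by~\eqref{corr} it is enough to show
\begin{equation}\label{goal}
 (\E R_n)^2<1.559\,(n-1/n)\qquad(n\geq6).
\end{equation}

For $n=6,7,8$ this follows from~\eqref{six}. As $F/f$ is increasing,
\eqref{gap} gives $n(\nu_{n-1}-\nu_n)\leq6(\nu_5-\nu_6)<0.15$ for $n\geq6$. It
also gives $n(\mu_n-\mu_{n-1})<2$. Hence
\[ \E R_n<D_n:=3.465+2.15(H_n-H_8)\qquad(n\geq8). \]
For $n=9,10,11$ the numbers $D_n^2$ are less than $13.72$, $15.36$, $16.93$,
while the right side of~\eqref{goal} exceeds $13.85$, $15.43$, $17.00$. For
$n\geq12$, since $D_n/n$ decreases,
\[ D_n^2-D_{n-1}^2<4.3\,D_n/n\leq4.3\,D_{12}/12<1.54, \]
and \eqref{goal} follows by induction. Thus (c) holds.

Finally, $\delta_3\approx0.0034$ and $\delta_5\approx0.0472$, so
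$\delta_5>3\delta_3$. Lemma~\ref{knap} gives (iii) for $n\neq5$, and for $n=5$
we have $C_5>C_2+C_3$. This completes the proof of Theorem~\ref{exact}. \qed

\subsection{Proof of Corollary~\ref{stable}}

Since $R_j^2\leq2\sum_{i\leq j}X_i^2$, convergence of second moments implies
that $C_j(F_k)\to C_j(F)$ for each $j$. By Lemma~\ref{key} there is a $j_0$
such that $C_j(F_k)<\tau j$ for all $j\geq j_0$ and all $k$. The remaining
hypotheses of Lemma~\ref{knap}, together with the comparisons of losses made
above, are finitely many strict linear inequalities among the $C_j$. They hold
for $F$, and hence for $F_k$ when $k$ is large.

The gamma and Weibull densities of shape $a$ have scores $a-x$ and $a(1-x^a)$,
whose fourth moments are bounded for $a$ near $1$. Now let $X$ be gamma with
shape $a=d/2\to\infty$. Then $(X-a)/\sqrt a$ has mean $0$ and variance $1$ and
is asymptotically normal. Its score is $1-(X-a)(X-a+1)/X$. The fourth moment of
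this score stays bounded by the Cauchy--Schwarz inequality, because
$\E(X-a)^{16}=O(a^8)$ and $\E X^{-8}=O(a^{-8})$. \qed

\section{Conclusion}

A fixed best subsample size exists for every regular population, and it can be
any integer from $3$ on. It is $8$ for the normal and Rayleigh distributions.
It is $4$ for the exponential distribution, even when quasi-ranges compete. For
$\chi^2_d$ it is $4$ when $d=1$ or $2$, and $8$ when $d$ is large. We have not
determined it for the intermediate values of $d$.

By~\eqref{var}, the asymptotic efficiency of the optimal estimator, relative to
the Cram\'er--Rao bound with known location, is $C_m/(m\,\E\psi(X_1)^2)$. This
is $75.38$ percent for the normal distribution, the known figure quoted by
\citet{SC}. For the exponential, Rayleigh and $\chi^2_1$ distributions it is
$61.73$, $36.80$ and $77.45$ percent respectively.

\end{document}
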